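# A cube-root threshold for loss optimality of model averaging in linear mixed-effects models

Claude

*Autonomous unpublished manuscript*

## Summary

Zhang, Zou and Liang (2014) averaged linear mixed-effects models by minimizing a Stein-type risk estimator. We determine how small the oracle loss $L_0$, the least realized loss over all weights, can be before their guarantee of asymptotic optimality fails. We assume $N$ normal observations with known error variance, a mean of squared norm $O(N)$, bounded numbers of candidate models and covariance parameters, and global maximization of the likelihood or restricted likelihood. For every design, the weights are asymptotically optimal if $L_0/N^{1/3}\to\infty$. This order cannot be lowered. In an example with five candidates, one having a rank-one random-effects covariance matrix, the risk estimator is exactly unbiased, yet the loss ratio does not tend to one when $L_0$ is of order $N^{1/3}$, and it diverges when $L_0$ grows more slowly. Between $\log^2N$ and $N/\log^8N$, the worst-case excess loss has exact order $(NL_0)^{1/4}$. The failure is caused by the term that corrects for estimating the covariance parameters.

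*Some key words*: Asymptotic optimality; Conditional Akaike information criterion; Degrees of freedom; Lower bound; Model averaging.

## 1. Introduction

A model average estimator is called asymptotically optimal if its loss, divided by the least loss $L_0$ attainable with any weights, tends to one. For least squares candidates, Hansen (2007) established this property for Mallows weights, and Wan et al. (2010) and Zhang (2021) relaxed the conditions. When the candidate fits are linear in the response, the question is largely settled. Following Bellec (2018), Peng (2026) showed that, for $S$ affine estimators with bounded operator norms, the loss of the Mallows average exceeds $L_0$ by $O_p(S)$. For bounded $S$ it is therefore enough that $L_0\to\infty$.

Fits from linear mixed-effects models are nonlinear, because the covariance parameters are estimated. Liang et al. (2008) and Greven & Kneib (2010) allowed for this by adding a derivative term to the degrees of freedom in the conditional AIC of Vaida & Blanchard (2005). Zhang et al. (2014) used the corrected degrees of freedom to choose weights and proved asymptotic optimality. They assumed that the covariance estimators converge and have small derivatives. Their sufficient condition (A7) for the required rate of convergence asks that the optimal risk be of larger order than $N^{1/2}$, where $N$ is the sample size.

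Later results on Stein's criterion for nonlinear candidates also rely on smoothness. Bellec & Zhang (2021) studied selection among Lipschitz estimators. Their bound on the excess root loss is of order $N^{1/4}$ in the worst case, which again corresponds to losses of order $N^{1/2}$. Barnhard (2026) compared averages of smooth trained shrinkage rules with the best fixed weights. These results do not cover mixed-model fits in general, as the fits can be discontinuous, nor do they show whether any polynomial restriction on $L_0$ is needed for mixed models.

In this paper we show that such a restriction is needed and find its order. With bounded numbers of candidates and covariance parameters, and a mean of squared norm $O(N)$, the worst-case threshold for the weights of Zhang et al. (2014) is $N^{1/3}$, with no logarithmic factor. Section 2 gives the upper bounds, which require neither convergence nor continuity of the likelihood estimators. Section 3 gives examples that attain them. Proofs are in the Appendix.

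## 2. Weight choice and excess loss

Let $y=\mu+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_N)$ and $\mu$ is the mean given the true random effects. All probabilities are conditional on those effects. The candidate models, none of which need be correct, are
$$
y=X_s\beta_s+Z_sb_s+\varepsilon,\qquad b_s\sim N\{0,\operatorname{diag}(D,\ldots,D)\},\quad D\in\mathcal D_s\qquad(s=1,\ldots,S).
$$
Here $Z_s=\operatorname{diag}(Z_{s,1},\ldots,Z_{s,n})$ has one block for each cluster, and $\mathcal D_s$ is a Borel set of nonnegative-definite matrices.

Write $\Sigma_s(D)=\sigma^2I_N+Z_s\operatorname{diag}(D,\ldots,D)Z_s'$. Let the columns of $\Gamma_s$ be an orthonormal basis for the orthogonal complement of the columns of $X_s$. The best linear unbiased predictor of $\mu$ is $P_s(D)y$, where
$$
P_s(D)=I_N-A_s(D),\qquad A_s(D)=\sigma^2\Gamma_s\{\Gamma_s'\Sigma_s(D)\Gamma_s\}^{-1}\Gamma_s'.\tag{1}
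$$
Both matrices are symmetric, with eigenvalues in $[0,1]$. The covariance matrix is estimated by
$$
\hat D_s\in\operatorname*{argmin}_{D\in\mathcal D_s}\{y'A_s(D)y+c_s(D)\}.\tag{2}
$$
Maximum likelihood corresponds to $c_s=\sigma^2\log\det\Sigma_s$, and restricted maximum likelihood to $c_s=\sigma^2\log\det(\Gamma_s'\Sigma_s\Gamma_s)$. The results of this section allow any Borel function $c_s$ that does not depend on $y$.

Put $\hat P_s=P_s(\hat D_s)$ and $\hat\mu_s=\hat P_sy$. For $w$ in $\mathcal W=\{w\in[0,1]^S:\sum_sw_s=1\}$, define
$$
\hat\mu(w)=\sum_sw_s\hat\mu_s,\qquad L(w)=\|\hat\mu(w)-\mu\|^2,\qquad L_0=\min_{w\in\mathcal W}L(w).
$$
The weight vector $\hat w$ of Zhang et al. (2014) minimizes over $\mathcal W$ the criterion
$$
\hat C(w)=\|y-\hat\mu(w)\|^2+2\sigma^2\sum_sw_s\rho_s,\qquad \rho_s=\operatorname{tr}(\partial\hat\mu_s/\partial y').\tag{3}
$$
Lemma A1 shows that $\rho_s$ exists almost surely. We call $h_s=\rho_s-\operatorname{tr}\hat P_s$ the correction term.

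The following theorem assumes bounded numbers of candidates and covariance parameters, $\|\mu\|^2=O(N)$, and attainment of the minimum in (2). The design matrices are arbitrary.

**Theorem 1.** *Let $\sigma^2$ be known and let Assumption A1 in the Appendix hold.*

(i) *We have $L(\hat w)^{1/2}-L_0^{1/2}=O_p(N^{1/6})$. In particular, if $L_0/N^{1/3}\to\infty$ in probability, then $L(\hat w)/L_0\to1$ in probability.*

(ii) *If $L_0=O_p(\ell_N)$ for constants satisfying $\log^2N\leqslant\ell_N\leqslant N/\log^8N$, then $L(\hat w)-L_0=O_p\{(N\ell_N)^{1/4}\}$.*

The exponent arises as follows. The biases of different candidates can cancel, but only to a limited extent, because the matrices $A_s$ are nonnegative-definite. A candidate with appreciable oracle weight thus has a bias of norm at most of order $(NL_0)^{1/4}$. Its correction term can be of the same order, which is comparable with $L_0$ when $L_0$ is of order $N^{1/3}$. Bounding each correction term separately would cost a logarithmic factor. The proof avoids this by using the cancellation a second time.

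*Remark* 1. If $\rho_s$ in (3) is replaced by $\operatorname{tr}\hat P_s$, the first step in the proof of Theorem 1 gives an excess loss of $O_p(\log^2N)$. We do not claim that this bound is sharp. It shows that $L_0$ is essentially attainable, so the polynomial excess losses in § 3 are due to the correction term.

When $\sigma^2$ is unknown, Zhang et al. (2014) substitute an estimator $\hat\sigma^2$ in (1)–(3), after the derivatives have been taken. Let $\tilde w$, $\tilde L$ and $\tilde L_0$ be the resulting weights, loss and oracle loss. The next theorem treats an $N^{1/3}$-consistent estimator computed from residuals orthogonal to all the candidate designs.

**Theorem 2.** *Under Assumption A2 in the Appendix, $\tilde L(\tilde w)^{1/2}-\tilde L_0^{1/2}=O_p(N^{1/6})$.*

## 3. Examples

We now show that the rates in Theorem 1 are attained. Let $\sigma^2=1$, let $\ell_N\to\infty$ with $\ell_N=o(N)$, and put $d=(N\ell_N)^{1/4}$. There are $n=N/2$ clusters of size two, and estimation is by maximum likelihood.

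Let $e_1,\ldots,e_4\in\mathbb R^N$ vanish outside the first two clusters, where they equal $2^{-1/2}$ times
$$
(1,0,0,1)',\qquad(0,-1,1,0)',\qquad(1,0,0,-1)',\qquad(0,1,1,0)',
$$
respectively. Let $e_5,e_6,e_7$ be orthonormal vectors that vanish on the first three clusters. The mean is
$$
\mu=2d\,e_1+12N^{1/2}e_5+(2d)^{1/2}e_6+(3\ell_N/4)^{1/2}e_7.
$$
Write $p=(e_1'y,e_2'y)'$ and $q=(e_3'y,e_4'y)'$, so that $\|q\|^2\sim\chi^2_2$.

*Example* 1. Candidate 1 has $X_1=(e_5,e_6)$, $Z_{1,1}=Z_{1,2}=I_2$, $Z_{1,i}=0$ for $i\geqslant3$, and the one-factor structure $\mathcal D_1=\{\theta\theta':\theta\in\mathbb R^2\}$. The other four candidates have only fixed effects:
$$
X_2=(e_1+e_3,\ e_5),\qquad X_s=\{12N^{1/2}e_5+3d(e_1+\zeta_s),\ e_6\}\quad(s=3,4,5),
$$
where $\zeta_s=\cos(2\pi s/3)e_3+\sin(2\pi s/3)e_4$.

*Example* 2. Change candidate 1 of Example 1 as follows. Let $\mathcal D_1$ contain all nonnegative-definite $2\times2$ matrices, add to $X_1$ the indicators of the two observations in cluster 3, and set $Z_{1,3}=\lambda^{1/2}I_2$. Here $\lambda>1$ solves
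$$
\inf_{x>0}(1+x^{-1})\{2\log(1+x)+\log(1+\lambda x)\}=2d^2,\tag{4}
$$
which has a solution for all large $N$.

Both examples satisfy Assumption A1. In both, $L_0\geqslant3\ell_N/4$, because every fit is orthogonal to $e_7$.

**Theorem 3.** *In Example 1, $E\{\hat C(w)\}-N=E\{L(w)\}$ for every fixed $w\in\mathcal W$, and*
$$
\frac{L_0}{\ell_N}=1+o_p(1),\qquad\frac{L(\hat w)-L_0}{(N\ell_N)^{1/4}}=\frac12\min(1,\|q\|^{-2})+o_p(1).\tag{5}
$$
*In Example 2, (5) holds on an event whose probability tends to $2^{-1/2}$.*

Take $\ell_N=KN^{1/3}$ in Example 1, where the constant $K$ may be arbitrarily large. Then
$$
L(\hat w)/L_0\to1+\tfrac12K^{-3/4}\min(1,1/\chi^2_2)
$$
in distribution, and the limit exceeds one almost surely. Thus neither the rate nor the threshold in Theorem 1(i) can be improved. If $\ell_N=o(N^{1/3})$, the loss ratio tends to infinity in probability. If also $\ell_N/\log^2N\to\infty$, the uncorrected criterion of Remark 1 is asymptotically optimal on the same data. Finally, (5) shows that Theorem 1(ii) is sharp throughout its range.

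In these examples the means of the first two clusters are orthogonal and of equal length, so the noise decides the direction of $\hat D_1$. This makes $h_1$ of order $d$. The oracle uses candidates 3–5 to cancel the resulting fluctuation of $\hat\mu_1$. Criterion (3) still charges for that fluctuation, and moves weight to the inferior candidate 2.

*Remark* 2. In Example 1, (5) remains true when any consistent estimator of $\sigma^2$ is substituted, so Theorem 2 is also sharp. Moreover, this example does not depend on the zero blocks or on large covariates. Take $N$ divisible by eight and two clusters of size $N/2$, each with a random intercept and a random slope on a balanced $\pm1$ covariate. An orthogonal change of coordinates and a rescaling of $\theta$ reduce this design to Example 1. Choosing $e_5,e_6,e_7$ orthogonal to the columns of $Z_1$, with entries $\pm N^{-1/2}$, makes all entries of $\mu$ and of the design matrices bounded.

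*Remark* 3. Example 2 shows that the failure can occur with unstructured $D$, but there $\log\lambda$ is of order $d^2$. We have not determined the threshold for unstructured $D$ with well-conditioned designs. The lower bounds concern criterion (3) and the realized-loss benchmark of Zhang et al. (2014), rather than the risk at the best fixed weights. They do not contradict the theorems of that paper, which make further assumptions.

## Appendix

### Assumptions

*Assumption* A1. The variance $\sigma^2>0$ is fixed. The number $S$, the dimensions of the linear spans of the $\mathcal D_s$, and $N^{-1}\|\mu\|^2$ are bounded. For every $y$ the minimum in (2) is attained, and $\hat D_s$ is a measurable choice of minimizer.

The dimension condition holds if the number of random effects per cluster is bounded. Our bounds are uniform in $\mu$, so the theorems also hold unconditionally when $N^{-1}\|\mu\|^2=O_p(1)$, which is Condition (A6) of Zhang et al. (2014). We do not use their Conditions (A1)–(A5), but, unlike them, we do not let $S$ grow.

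*Assumption* A2. Assumption A1 holds, with the minimum in (2) attained for every positive value substituted for $\sigma^2$. The estimator $\hat\sigma^2>0$ is a function of $\Pi y$, where $\Pi$ projects onto the orthogonal complement of the columns of all the $X_s$ and $Z_s$, and $\hat\sigma^2-\sigma^2=O_p(N^{-1/3})$.

The residual mean square $\|\Pi y\|^2/\operatorname{tr}\Pi$ qualifies if $\Pi\mu=0$ and $\operatorname{tr}\Pi$ is at least of order $N^{2/3}$.

Below we rescale so that $\sigma^2=1$. The letter $C$ denotes constants that depend only on the bounds in Assumption A1. Put
$$
g_s(D)=-A_s(D)\mu,\qquad Q_s(D)=\varepsilon'P_s(D)\varepsilon-\operatorname{tr}P_s(D).
$$
For $a\in\mathbb R^S$ and nonnegative-definite matrices $D_s$ in the spans of the $\mathcal D_s$, write $P(a)=\sum_sa_sP_s(D_s)$, $A(a)=\sum_sa_sA_s(D_s)$ and
$$
V(a)=P(a)\varepsilon-A(a)\mu,\qquad r(a)=\{\|A(a)\mu\|^2+\|P(a)\|_F^2\}^{1/2},
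$$
where $\|\cdot\|_F$ is the Frobenius norm. A hat indicates evaluation at $D_s=\hat D_s$, so that $\hat V(w)=\hat\mu(w)-\mu$ for $w\in\mathcal W$. Let $h(a)=\sum_sa_sh_s$.

### Three lemmas

The first lemma is a localized, one-sided form of Stein's identity. That jumps can make the divergence understate the degrees of freedom was observed for other estimators by Tibshirani (2015) and Mikkelsen & Hansen (2018).

**Lemma A1.** *Almost surely, $\rho_s$ exists and $h_s\geqslant0$. For every nonrandom, nonempty Borel set $T\subset\mathcal D_s$,*
$$
E\{h_s1(\hat D_s\in T)\}\leqslant E\sup_{D\in T}\{\varepsilon'g_s(D)+Q_s(D)\}.
$$

*Proof.* Omit $s$. Taking $y=0$ in (2) shows that $c$ is bounded below. Let $\varphi_T(y)$ be the maximum of $(y'Py-c)/2$ over the closure of $\{(P(D),c(D)):D\in T\}$. This is a finite convex function. If $(P,c)$ attains the maximum at $y$, then
$$
\varphi_T(y+u)\geqslant\varphi_T(y)+u'Py+u'Pu/2\qquad(u\in\mathbb R^N).\tag{A1}
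$$
In particular, $Py$ is a subgradient.

By Alexandrov's theorem, at almost every point a finite convex function has a second-order expansion, and every selection of its subgradients is differentiable there, with derivative equal to the Hessian (Rockafellar & Wets, 1998, Theorems 13.2 and 13.51). Denote the Hessian of $\varphi_T$ by $H_T$. By (A1), $H_T-P$ is nonnegative-definite for every maximizer $P$. Taking $T=\mathcal D$ gives $\rho=\operatorname{tr}H_{\mathcal D}$ and $h\geqslant0$.

On the set $\{y:\hat D\in T\}$, the functions $\varphi_T$ and $\varphi_{\mathcal D}$ agree. Their Hessians agree at every density point of this set where both expansions exist, and hence almost everywhere on it. Let $P_T(y)$ have the least trace among the maximizers for $\varphi_T(y)$. Then, almost everywhere,
$$
h1(\hat D\in T)\leqslant\operatorname{tr}H_T-\operatorname{tr}P_T,\qquad\nabla\varphi_T=P_Ty.
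$$

Let $f_i$ be the $i$th component of $\nabla\varphi_T$ and $u_i$ the $i$th coordinate vector. The quotients $\{f_i(y+tu_i)-f_i(y)\}/t$ are nonnegative, and $|f_i(y)|\leqslant\|y\|$. Fatou's lemma and dominated convergence give
$$
E(H_T)_{ii}\leqslant\lim_{t\downarrow0}t^{-1}E[f_i(y)\{\exp(t\varepsilon_i-t^2/2)-1\}]=E(\varepsilon_if_i).
$$
Thus $E\{h1(\hat D\in T)\}\leqslant E(\varepsilon'P_Ty-\operatorname{tr}P_T)$. The lemma follows because $\varepsilon'Py-\operatorname{tr}P=\varepsilon'\mu+\varepsilon'g+Q$ and $E(\varepsilon'\mu)=0$. $\square$

**Lemma A2.** *There is a random variable $\Lambda\geqslant0$, with $E\Lambda\leqslant C\log N$, such that, simultaneously for all $a$ and $D_1,\ldots,D_S$,*
$$
|\varepsilon'A(a)\mu|\leqslant\Lambda\|A(a)\mu\|,\qquad|\varepsilon'P(a)\varepsilon-\operatorname{tr}P(a)|\leqslant\Lambda\|P(a)\|_F,\tag{A2}
$$
*and, if $\sum_s|a_s|\leqslant2$,*
$$
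r(a)\leqslant\|V(a)\|+4\Lambda.\tag{A3}
$$

*Proof.* The two variables in (A2), and $\|V(a)\|^2-r(a)^2$, are the inner products of $\Xi=(\varepsilon,\varepsilon\varepsilon'-I_N)$ with
$$
z=\{A(a)\mu,\,0\},\qquad z=\{0,\,P(a)\},\qquad z=\{-2P(a)A(a)\mu,\,P(a)^2\},
$$
respectively. Let $\Lambda$ be the supremum of $|\langle z,\Xi\rangle|/\|z\|$ over the nonzero members of these three families.

By (1) and Cramer's rule, after multiplication by a common positive scalar the $N+N^2$ entries of $z$ are polynomials of degree at most $CN$ in a bounded number of variables. The signs of the polynomials $z_i$ and $z_i^2-l^2N^{-4}\|z\|^2$ $(l=1,\ldots,N^2)$ determine each entry of $z/\|z\|$ to within $N^{-2}$. A family of $m$ polynomials of degree at most $k$ in $J\leqslant m$ variables has at most $(Ckm/J)^J$ sign patterns (Warren, 1968; Pollack & Roy, 1993). Hence some set of at most $N^C$ unit vectors approximates every $z/\|z\|$ entrywise to within $N^{-2}$.

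For a unit vector $z$, the variable $\langle z,\Xi\rangle$ has exponential tails with absolute constants. The expected maximum over the approximating set is therefore at most $C\log N$. The approximation error is at most $N^{-2}\sum_i|\Xi_i|$, which has bounded mean. This proves the bound on $E\Lambda$, and (A2) holds by definition.

If $\sum_s|a_s|\leqslant2$, the third family has $\|z\|\leqslant4r(a)$. Then $r(a)\{r(a)-4\Lambda\}\leqslant\|V(a)\|^2$, which implies (A3). $\square$

The next lemma is the main step. For a nonrandom $\tau\geqslant1$, call $a\in[0,1]^S$ admissible if $\hat r(a)^2\leqslant\tau$, and let $H(\tau)$ be the supremum of $h(a)$ over admissible $a$.

**Lemma A3.** *For every $K\geqslant1$,*
$$
\operatorname{pr}[H(\tau)>K^2\{(N\tau)^{1/4}+\tau^{1/2}\log^2N\}]\leqslant C/K.
$$

*Proof. Step 1: localization.* Define $\gamma^2=\tau^{1/2}\max(\|\mu\|,N^{1/2})$, so that $\gamma\leqslant C(N\tau)^{1/4}$. For $j\geqslant1$ let
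$$
T_{sj}=\{D\in\mathcal D_s:\|g_s(D)\|\leqslant2^{j/2}\gamma,\ \|P_s(D)\|_F\leqslant2^j\tau^{1/2}\}.
$$
Given an admissible $a$, say that $s$ has level $j$ if $2^{-j}<a_s\leqslant2^{1-j}$. Since all the $\hat A_t$ and $\hat P_t$ have eigenvalues in $[0,1]$,
$$
a_s\|\hat g_s\|^2\leqslant a_s\mu'\hat A_s\mu\leqslant\mu'\hat A(a)\mu\leqslant\gamma^2,\qquad a_s^2\|\hat P_s\|_F^2\leqslant\|\hat P(a)\|_F^2\leqslant\tau.
$$
Thus $\hat D_s\in T_{sj}$ whenever $s$ has level $j$.

Put $m_s=(\mu'A_s\mu-\operatorname{tr}P_s+c_s)/2$. The objective in (2) equals $\|\varepsilon\|^2-2(\varepsilon'g_s-m_s)-Q_s$. For nonempty $T_{sj}$ define
$$
\psi_{sj}(x)=\sup_{D\in T_{sj}}\{x'g_s(D)-m_s(D)\},\qquad U_{sj}=\frac{\psi_{sj}(\varepsilon)-E\psi_{sj}(\varepsilon)}{2^{j/2}\gamma},
$$
and set $U_{sj}=0$ otherwise. The function $\psi_{sj}$ is finite, convex and Lipschitz with constant $2^{j/2}\gamma$. Hence $EU_{sj}^2\leqslant1$ by the Gaussian Poincaré inequality.

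By (A2), $|Q_s|\leqslant2^j\Lambda\tau^{1/2}$ on $T_{sj}$. If $s$ has level $j$, the optimality of $\hat D_s$ therefore gives
$$
\varepsilon'\hat g_s-\hat m_s\geqslant\psi_{sj}(\varepsilon)-2^j\Lambda\tau^{1/2}.\tag{A4}
$$
As $x'\hat g_s-\hat m_s\leqslant\psi_{sj}(x)$, it follows that
$$
(\varepsilon-x)'\hat g_s\geqslant\psi_{sj}(\varepsilon)-\psi_{sj}(x)-2^j\Lambda\tau^{1/2}\qquad(x\in\mathbb R^N).\tag{A5}
$$

*Step 2: a common reference point.* Let $\mathcal F_j$ be generated by the integers $\lfloor2^jU_{ti}\rfloor$ for $t\leqslant S$ and $i\leqslant j$. These $\sigma$-fields increase with $j$, so $x_j=E(\varepsilon\mid\mathcal F_j)$ is a martingale.

We bound $x_j$ by a standard entropy argument, of the kind used by Russo & Zou (2016). On an atom of probability $\pi$, Jensen's inequality gives $\exp(\|x_j\|^2)\leqslant\pi^{-1}\exp(\|x_j\|^2/2)$. So $E\|x_j\|^2$ is at most twice the entropy of the partition. An integer-valued variable $\xi$ has entropy at most $C+2E\log(1+|\xi|)$, so each of the $Sj$ generators has entropy at most $Cj$. Consequently
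$$
E\|x_j\|^2\leqslant Cj^2.\tag{A6}
$$

Define
$$
R_j=\sum_{t=1}^S\sum_{i\geqslant1}2^{1-i/2}|U_{ti}-E(U_{ti}\mid\mathcal F_j)|.
$$
Each absolute difference is at most $2^{-j}$ when $i\leqslant j$, and has mean at most one otherwise. Hence $ER_j\leqslant C2^{-j/2}$.

Convexity gives $\psi_{ti}(x_j)\leqslant E\{\psi_{ti}(\varepsilon)\mid\mathcal F_j\}$. If $t$ has level $i$, then (A5) yields, for every $j$,
$$
a_t(\varepsilon-x_j)'\hat g_t\geqslant-2^{1-i/2}\gamma|U_{ti}-E(U_{ti}\mid\mathcal F_j)|-2\Lambda\tau^{1/2}.\tag{A7}
$$

*Step 3: cancellation.* By admissibility and (A2),
$$
\sum_ta_t(\varepsilon-x_j)'\hat g_t=-(\varepsilon-x_j)'\hat A(a)\mu\leqslant(\Lambda+\|x_j\|)\tau^{1/2}.
$$
Let $s$ have level $j$. Applying (A7) to the other nonzero terms gives
$$
a_s(\varepsilon-x_j)'\hat g_s\leqslant\gamma R_j+\{(2S-1)\Lambda+\|x_j\|\}\tau^{1/2}.
$$
Combine this with $a_s>2^{-j}$, the bound $x_j'\hat g_s\leqslant2^{j/2}\gamma\|x_j\|$ and (A4). The result is
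$$
2^{-j}\{\hat m_s+E\psi_{sj}(\varepsilon)\}\leqslant\gamma W_j+(2S\Lambda+\|x_j\|)\tau^{1/2},\tag{A8}
$$
where $W_j=R_j+2^{-j/2}(\|x_j\|+\sum_t|U_{tj}|)$. The right-hand side does not involve $a$, and $EW_j\leqslant Cj2^{-j/2}$.

Let $j_N=\lceil\log_2N\rceil$. By (A6), Lemma A2, and the inequalities of Doob and Markov, the event
$$
\Omega=\Big\{\sum_j2^{j/4}W_j\leqslant K,\quad2S\Lambda+\max_{j\leqslant j_N}\|x_j\|\leqslant K\log N\Big\}
$$
has probability at least $1-C/K$. Put $v_j=2^{-j/4}\gamma+\tau^{1/2}\log N$ and define the nonrandom sets
$$
T^*_{sj}=\{D\in T_{sj}:m_s(D)+E\psi_{sj}(\varepsilon)\leqslant K2^jv_j\}.
$$
On $\Omega$, inequality (A8) shows that $\hat D_s\in T^*_{sj}$ whenever $s$ has level $j\leqslant j_N$ for some admissible $a$. Higher levels have $a_s\leqslant N^{-1}$. So, on $\Omega$,
$$
H(\tau)\leqslant\sum_s\sum_{j\leqslant j_N}2^{1-j}h_s1(\hat D_s\in T^*_{sj})+N^{-1}\sum_sh_s.\tag{A9}
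$$

*Step 4: expectations.* For $D\in T^*_{sj}$,
$$
\varepsilon'g_s(D)\leqslant\psi_{sj}(\varepsilon)+m_s(D)\leqslant\psi_{sj}(\varepsilon)-E\psi_{sj}(\varepsilon)+K2^jv_j.
$$
Lemma A1 and (A2) now give $E\{h_s1(\hat D_s\in T^*_{sj})\}\leqslant CK2^jv_j$. They also give $Eh_s\leqslant(\|\mu\|+N^{1/2})E\Lambda$. The right-hand side of (A9) thus has mean at most $CK(\gamma+\tau^{1/2}\log^2N)$, and Markov's inequality proves the lemma. $\square$

### Proof of Theorem 1

We start with the strong convexity argument used for linear candidates by Bellec (2018) and Peng (2026). With $\delta(a)=\varepsilon'\hat V(a)-\operatorname{tr}\hat P(a)$,
$$
\hat C(w)=\|\varepsilon\|^2+L(w)-2\delta(w)+2h(w).
$$
Let $w^0$ minimize $L$, and put $a=\hat w-w^0$. Since $\hat w$ minimizes a convex quadratic on a convex set, $\hat C(w^0)\geqslant\hat C(\hat w)+\|\hat V(a)\|^2$. Lemma A2 gives $|\delta(a)|\leqslant2\Lambda\{\|\hat V(a)\|+4\Lambda\}$, and $h(\hat w)\geqslant0$. Therefore
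$$
L(\hat w)-L_0\leqslant2\delta(a)-\|\hat V(a)\|^2+2h(w^0)\leqslant20\Lambda^2+2h(w^0).\tag{A10}
$$
For the uncorrected criterion the terms in $h$ are absent, which proves Remark 1.

By (A3), $\hat r(w^0)\leqslant L_0^{1/2}+4\Lambda$. Both $\hat r$ and $h$ are positively homogeneous, so shrinking $w^0$ until it is admissible gives
$$
h(w^0)\leqslant\{1+\tau^{-1/2}(L_0^{1/2}+4\Lambda)\}H(\tau).\tag{A11}
$$
With $\tau=N^{1/3}$, Lemma A3 gives $H(\tau)=O_p(N^{1/3})$. Hence $L(\hat w)-L_0\leqslant O_p(1)(N^{1/3}+N^{1/6}L_0^{1/2})$, which proves (i).

With $\tau=\ell_N$, the factor in braces in (A11) is $O_p(1)$, and $\tau^{1/2}\log^2N\leqslant(N\tau)^{1/4}$. This proves (ii). $\square$

### Proof of Theorem 2

For a given value of $\hat\sigma^2$, the fits and their divergences depend on $y$, almost everywhere, only through $(I_N-\Pi)y$. The component $\Pi y$ adds to the criterion a term free of $w$. We may therefore replace $\Pi y$ by an independent copy everywhere except in $\hat\sigma^2$, and so assume that $\hat\sigma^2$ is independent of $y$.

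Conditionally on $\hat\sigma^2$, the fits have the form (1)–(2), with $\mathcal D_s$ rescaled and $c_s$ changed. The lemmas apply with the same constants and the same $\Lambda$. The criterion is now
$$
\|\varepsilon\|^2+\tilde L(w)-2\delta(w)+2(\hat\sigma^2-1)\operatorname{tr}\hat P(w)+2\hat\sigma^2h(w).
$$
Let $w^0$ minimize $\tilde L$. As $|\operatorname{tr}\hat P(a)|\leqslant N^{1/2}\hat r(a)$, the argument for (A10) gives
$$
\tilde L(\tilde w)-\tilde L_0\leqslant20(\Lambda+N^{1/2}|\hat\sigma^2-1|)^2+2\hat\sigma^2h(w^0).
$$
The first term is $O_p(N^{1/3})$, and (A11) with $\tau=N^{1/3}$ bounds the second as before. $\square$

### Proof of Theorem 3

*Step 1: candidate 1 in Example 1.* Let $Y$ be the $2\times2$ matrix whose rows are the responses in the first two clusters. Almost surely $p$ and $q$ are nonzero, and
$$
Y=2^{-1/2}(\|p\|M_p+\|q\|M_q),
$$
where $M_p$ is the rotation with first column $p/\|p\|$ and $M_q$ is the reflection with first column $q/\|q\|$. The matrices $\Pi_\pm=(I_2\pm M_p'M_q)/2$ are complementary orthogonal projections of rank one, and
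$$
Y=M_p(t_+\Pi_++t_-\Pi_-),\qquad t_\pm=2^{-1/2}(\|p\|\pm\|q\|).
$$

Apart from terms free of $D$, the objective in (2) is
$$
\operatorname{tr}\{(I_2+D)^{-1}Y'Y\}+2\log\det(I_2+D).\tag{A12}
$$
Its minimizer over $\mathcal D_1$ is $x\Pi_+$, with $1+x=\max(1,t_+^2/2)$. The fitted matrix is $xY\Pi_+/(1+x)=f(t_+)(M_p+M_q)/2$, where $f(t)=\max(t-2/t,0)$. Thus the coordinates of $\hat\mu_1$ along $e_1,\ldots,e_4$ are $2^{-1/2}f(t_+)(p/\|p\|,\,q/\|q\|)$, and differentiation gives
$$
\rho_1=\operatorname{rank}(X_1)+f'(t_+)+2^{-1/2}f(t_+)(\|p\|^{-1}+\|q\|^{-1}).\tag{A13}
$$
This is a special case of the divergence formula for singular value shrinkage (Candès et al., 2013; Mukherjee et al., 2015).

The fit is locally Lipschitz outside $\{p=0\}\cup\{q=0\}$. This set has codimension two, so almost every line parallel to an axis misses it. The partial derivatives are integrable, because $\|x\|^{-1}$ is locally integrable in the plane. Stein's identity therefore holds; see Hansen (2018) for this argument for reduced-rank estimators. The other candidates are linear, so the criterion is unbiased.

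Since $p=(2d,0)'+O_p(1)$ and $q\sim N(0,I_2)$, we have $2^{-1/2}f(t_+)=d+O_p(1)$ and $p/\|p\|=(1,0)'+O_p(d^{-1})$. Put $\omega=(q_1e_3+q_2e_4)/\|q\|$. The fit on the first two clusters is then $d(e_1+\omega)+O_p(1)$, and
$$
\rho_1=d/\|q\|+O_p(1),\qquad\rho_s=2\quad(s\geqslant2).\tag{A14}
$$

*Step 2: the loss and the criterion.* Define
$$
\alpha=\frac{144N+6d^2}{144N+18d^2},\qquad\eta=12N^{1/2}(1-\alpha).
$$
Then $\alpha\to1$, $\eta^2/\ell_N\to1$ and $\eta=o(d)$. Step 1, and projection onto the columns of $X_2,\ldots,X_5$, give $\hat\mu_s-\mu=-(3\ell_N/4)^{1/2}e_7+B_s+O_p(1)$, where
$$
B_1=d(\omega-e_1),\qquad B_2=d(e_3-e_1)-(2d)^{1/2}e_6,
$$
$$
B_s=(3\alpha-2)de_1+3\alpha d\zeta_s-\eta e_5\qquad(s=3,4,5).
$$
The $B_s$ and the remainders lie in a nonrandom subspace of bounded dimension orthogonal to $e_7$. With $B(w)=\sum_sw_sB_s$, it follows that, uniformly on $\mathcal W$,
$$
L(w)=3\ell_N/4+\{\|B(w)\|+O_p(1)\}^2,\tag{A15}
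$$
$$
\hat C(w)=C_0+\|B(w)\|^2+2dw_1/\|q\|+O_p\{1+\|B(w)\|\},\tag{A16}
$$
where $C_0$ does not depend on $w$.

Let $u=w_1+w_2$, $\kappa=(3\alpha-1)^2d^2+\eta^2$, $u_0=1-(3\alpha-1)d^2/\kappa$ and $F=d^2\eta^2/\kappa$. Then $\kappa/d^2\to4$, $u_0\to1/2$ and $F/\ell_N\to1/4$. Completing the square gives
$$
\|B(w)\|^2=F+\Delta(w)+2dw_2^2,\tag{A17}
$$
where
$$
\Delta(w)=\kappa(u-u_0)^2+d^2\Big\|w_1\omega+w_2e_3+3\alpha\sum_{s=3}^5w_s\zeta_s\Big\|^2.
$$

The triangle with vertices $3\alpha(1-u_0)\zeta_s$ contains the centred disc of radius $3\alpha(1-u_0)/2$, and this radius exceeds $u_0$ for large $N$. Hence, for every $x\in[0,u_0]$, there is a $w^{(x)}\in\mathcal W$ with $w_1^{(x)}=u_0-x$, $w_2^{(x)}=x$ and $\Delta(w^{(x)})=0$. Taking $x=0$ shows that $\min_w\|B(w)\|^2=F$, so
$$
L_0=3\ell_N/4+F+O_p(\ell_N^{1/2}).\tag{A18}
$$
This proves the first part of (5).

*Step 3: the selected weights.* Comparing $\hat w$ with $w^{(0)}$ in (A16) shows that $\|B(\hat w)\|=O_p(\ell_N^{1/2}+d^{1/2})=o_p(d)$. The same bound holds uniformly for the $w^{(x)}$. At all these points,
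$$
d^{-1}\{\hat C(w)-C_0-F\}=\Delta(w)/d+2u/\|q\|+\Psi(w_2)+o_p(1),
$$
where $\Psi(x)=2x^2-2x/\|q\|$.

Comparison with $w^{(0)}$ now gives $\Delta(\hat w)=O_p(d)$, and hence $\hat w_1+\hat w_2=1/2+o_p(1)$. Comparison with the best $w^{(x)}$ then gives
$$
\Delta(\hat w)/d+\Psi(\hat w_2)\leqslant\min_{0\leqslant x\leqslant1/2}\Psi(x)+o_p(1),\qquad0\leqslant\hat w_2\leqslant1/2+o_p(1).
$$
Since $\Psi$ is strongly convex,
$$
\Delta(\hat w)=o_p(d),\qquad\hat w_2=\tfrac12\min(1,\|q\|^{-1})+o_p(1).
$$
By (A15), (A17) and (A18), $L(\hat w)-L_0=2d\hat w_2^2+o_p(d)$, which is the second part of (5).

Substituting a consistent $\hat\sigma^2$ changes $f(t)$ to $\max(t-2\hat\sigma^2/t,0)$ and adds a uniformly $o_p(d)$ term to (A16). The argument is otherwise unchanged, as claimed in Remark 2.

*Step 4: Example 2.* The left-hand side of (4) is concave, and hence continuous, in $\lambda>0$. It equals 3 at $\lambda=1$, and lies between $\log(1+\lambda)$ and $2\log(4+4\lambda)$. So (4) has a solution $\lambda>1$ for large $N$, and $\log\lambda$ is of order $d^2$.

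The objective is now (A12) plus $\log\det(I_2+\lambda D)$. If $D$ has eigenvalues $x_1\geqslant x_2$, von Neumann's trace inequality bounds the objective below by $G(x_1,t_+)+G(x_2,t_-)$, where
$$
G(x,t)=t^2/(1+x)+2\log(1+x)+\log(1+\lambda x).
$$
Equality holds at $D=x_1\Pi_++x_2\Pi_-$. By (4), zero is the unique minimizer of $G(\cdot,t)$ on $[0,\infty)$ if $t^2<2d^2$, and is not a minimizer if $t^2>2d^2$.

With $z=x+1/\lambda$ and $k=1-1/\lambda$,
$$
(1+x)^2\,\partial G/\partial x=3z+4k+k^2/z-t^2.
$$
So for $t^2>2d^2$ the minimizer $x(t)$ is unique and corresponds to the larger root,
$$
z=[t^2-4k+\{(t^2-4k)^2-12k^2\}^{1/2}]/6.
$$
On this range $f(t)=tx(t)/\{1+x(t)\}$ satisfies $f(t)=t+O(t^{-1})$ and $f'(t)=1+O(t^{-2})$, uniformly in $\lambda$.

Let $\mathcal E$ be the event $\big|\|p\|-2d\big|<\|q\|<d$, which is an open set of values of $y$. On $\mathcal E$ we have $0<t_-<2^{1/2}d<t_+$, so $\hat D_1=x(t_+)\Pi_+$. Thus (A13) and (A14) hold with the new $f$. The two additional fixed effects add only $O_p(1)$ to the fit, so Steps 2 and 3 apply on $\mathcal E$.

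Finally, $\|p\|-2d$ is independent of $q$ and converges in distribution to $\xi\sim N(0,1)$. Hence $\operatorname{pr}(\mathcal E)\to E\exp(-\xi^2/2)=2^{-1/2}$. $\square$
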